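\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{^{\intercal}}

\begin{document}

\begin{frontmatter}
\title{Conditions for Observability of the Complete Past of Fractional Nonlinear Systems with Mittag-Leffler Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state of a system with an Atangana--Baleanu derivative is its whole past. We give conditions under which this past is determined by outputs recorded afterwards. Suppose that a smooth nonlinear system of order $\alpha\in(0,1)$ starts near a hyperbolic equilibrium, receives an arbitrary bounded disturbance of finite duration in all of its equations, and returns to the equilibrium. Suppose also that the linearization is observable with index $\nu$, and that $\alpha$ is not a fraction with denominator at most $\nu$. We prove that, among such motions, the output at any sequence of times tending to infinity determines the initial condition and the entire disturbance. The output may be scalar, and the statement fails at every excluded order. For systems with a contracting observer, the output on a half-line determines the past at every order under an excitation condition. We verify that condition for generic additional sensors along non-settling motions, and for Lorenz motions that keep changing lobes. The main tool is a Carleman inequality for the Atangana--Baleanu derivative. It also shows that a nonzero error of a contracting observer decays at the exact rate $t^{-\alpha-k}$ for some integer $k\ge0$.
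\end{abstract}
\end{frontmatter}

\section{Introduction}

Fractional derivatives are used to model processes whose evolution depends on what has happened before. Atangana and Baleanu \cite{AB} introduced a derivative whose kernel is a Mittag-Leffler function. The kernel is bounded and decays like a power, so every past instant keeps some influence on the present. The vector $x(t)$ in such a model is therefore only a pseudo-state. The true state is the history of $x$ \cite{Sabatier,TM}.

Estimation theory for fractional systems has concentrated on the pseudo-state. Observability of the initial vector from measurements that begin at the initial time is studied in \cite{Matignon} for linear systems and in \cite{Bala} for nonlinear ones. When there is an unknown past, it is usually treated as a perturbation to be bounded \cite{Frej}. Sabatier et al.\ \cite{Sabatier} argued that the true state, taken as an arbitrary initial condition of a diffusive representation, cannot be observed, although the pseudo-state can be estimated.

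For the Mittag-Leffler kernel, Mart\'inez-Fuentes and Delf\'in-Prieto \cite{MD} developed a Lyapunov method, product inequalities with monotone weights, and three observers whose errors are bounded by a power of a Mittag-Leffler function. Their motivation for this kernel is that it carries the complete memory of the process. Two questions arise from their work. Is that memory present in the output, in the sense that later measurements determine it? And how fast can an observer forget it?

The closest results on the first question concern inverse problems for fractional diffusion. Kinash and Janno \cite{KJ} showed that a function and its fractional derivative on a final time interval determine the history of the function. In control terms, this requires measuring all of $x$. With partial measurements made after a source $\sigma(t)f(x)$ has stopped, Janno and Kian \cite{JK} determined the source when the order is irrational. Yamamoto \cite{Yam} proved that such a source vanishes if the data decay faster than every power. Loreti, Sforza and Yamamoto \cite{LSY} separated the initial value from the source by comparing exponents in long-time expansions, excluding certain orders. BenSalah and Liu \cite{BL} treated coupled systems observed through one component, under a structural relation among the unknown time factors. In the partial-data results just described, the equation is linear and the unknown contains a single scalar function of time. On the second question, Cong, Tuan and Trinh \cite{CTT} showed that nontrivial solutions of Caputo equations cannot approach an equilibrium faster than $t^{-\alpha}$. This is no longer so after a disturbance of finite duration.

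Nonlinearity brings a specific difficulty. The difference $e$ of two trajectories solves a linear equation with time-dependent coefficients, and long-time expansions can show at most that all moments of $e$ vanish. In a linear time-invariant problem one then passes to the compactly supported source, which is determined by its moments. In a nonlinear problem the effective source never stops, and a nonzero function on a half-line can have all its moments equal to zero. We overcome this with a Carleman inequality (Lemma~\ref{carleman}). On functions with $N$ vanishing moments, the derivative commutes with the weight $(1+ct/N)^N$ up to an error of size $c^\alpha$, uniformly in $N$.

The purpose of this paper is to answer both questions for nonlinear systems whose unknown past consists of an initial vector and a bounded disturbance of finite duration.
\begin{enumerate}
\item Consider motions of a smooth system that start near a hyperbolic equilibrium and eventually return to it. If the linearization has observability index $\nu$ and none of $\alpha,2\alpha,\dots,\nu\alpha$ is an integer, then output samples at any unbounded set of times determine the complete past (Theorem~\ref{main}). The disturbance may be large, and its duration need not be known. Thus one sensor can determine $n$ unknown functions, whereas in an integer-order system only $n$ numbers survive the disturbance. No excluded order can be readmitted (Theorem~\ref{sharp}).
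\item If the system has a contracting observer, a motion satisfying an excitation condition is determined by its output on any half-line, at every order and for all initial vectors (Theorem~\ref{persistent}). For a uniformly continuous motion that does not settle, under a uniformly continuous input, the condition holds after adding almost any scalar polynomial sensor (Theorem~\ref{generic}).
\item The error of a contracting observer either vanishes together with its whole history or decays exactly like $t^{-\alpha-k}$, where $k\geq0$ is an integer (Theorem~\ref{rates} and Corollary~\ref{obsrate}).
\end{enumerate}
For analytic autonomous systems, under a regularity condition on the motions, any short window after the disturbance suffices in the first two statements. These are uniqueness theorems. We do not claim that the reconstruction is stable under noise.

\section{The Mittag-Leffler Kernel and Systems with an Unknown Past}

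This section fixes the operators and the class of solutions. Functions are Borel measurable and defined on $[0,\infty)$ unless stated otherwise. We write $\norm{\cdot}_\infty$ for the supremum norm, $\norm{\cdot}_2$ for the $L^2$ norm, $\hat v$ for the Laplace transform, and $I^\alpha$ for the Riemann--Liouville integral. Limits and the symbols $O$, $o$ refer to $t\to\infty$, and $\lesssim$ denotes an inequality up to a constant factor.

\begin{definition}
Let $0<\alpha<1$, $a,b>0$, $\lambda=b/a$ and $p(t)=-\frac{d}{dt}E_\alpha(-\lambda t^\alpha)$, where $E_\alpha$ is the Mittag-Leffler function. We set
\begin{equation}\label{defD}
\D v(t)=\frac1a\bigl(v(t)-(p*v)(t)\bigr),\qquad (p*v)(t)=\int_0^tp(t-s)v(s)\,ds .
\end{equation}
\end{definition}

Take $a=(1-\alpha)/B(\alpha)$ and $b=\alpha/B(\alpha)$, where $B$ is the normalization function of \cite{AB}. Then $\D v$ is the Atangana--Baleanu derivative in the Riemann--Liouville sense (ABR). If $v$ is absolutely continuous, $\D(v-v(0))$ is the derivative in the Caputo sense (ABC). Since $\hat p(s)=\lambda/(s^\alpha+\lambda)$, the operator $\D$ is the inverse of $a+bI^\alpha$, and
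\begin{equation}\label{symbol}
\widehat{\D v}(s)=\mu(s^\alpha)\hat v(s),\qquad
\mu(\zeta)=\frac{\zeta}{a\zeta+b}=\sum_{l\ge1}\mu_l\zeta^l,\qquad \mu_l=\frac1b\Bigl(-\frac ab\Bigr)^{l-1}.
\end{equation}
The classical spectral formula for the Mittag-Leffler function \cite{GKMR} gives
\begin{equation}\label{spectral}
p(t)=\int_0^\infty e^{-rt}\varrho(r)\,dr,\qquad
\varrho(r)=\frac1\pi\,\frac{\lambda r^\alpha\sin\pi\alpha}{r^{2\alpha}+2\lambda r^\alpha\cos\pi\alpha+\lambda^2}.
\end{equation}
Here $0\le\varrho(r)\lesssim r^\alpha$ and $|\varrho'(r)|\lesssim r^{\alpha-1}$. In particular $0<p(t)\lesssim t^{-1-\alpha}$. Since $\int_0^\infty p=1$, we have $\D1=O(t^{-\alpha})$, and $\D v\to0$ whenever $v$ is bounded and has a limit.

\begin{lemma}\label{taylor}
For $\tau>0$ and $0\le z<1$ we have $p(\tau-z\tau)=\sum_{j\ge0}p_j(\tau)z^j$, where, uniformly in $j$ and $\tau$,
\[
0\le p_j(\tau)\lesssim (j+1)^\alpha\tau^{-1-\alpha},\qquad
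|p_{j+1}(\tau)-p_j(\tau)|\lesssim (j+1)^{\alpha-1}\tau^{-1-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $Q_j(r)=e^{-r}r^j/j!$. By \eqref{spectral}, the expansion holds with $p_j(\tau)=\int_0^\infty Q_j(r\tau)\varrho(r)\,dr$. Hence $p_j(\tau)\lesssim\tau^{-1-\alpha}\Gamma(j+1+\alpha)/j!$. Since $Q_{j+1}'=Q_j-Q_{j+1}$, integration by parts gives
\[
|p_{j+1}-p_j|=\frac1\tau\Bigl|\int_0^\infty Q_{j+1}(r\tau)\varrho'(r)\,dr\Bigr|
\lesssim\tau^{-1-\alpha}\frac{\Gamma(j+1+\alpha)}{(j+1)!}.
\]
Stirling's formula yields both bounds.
\end{proof}

We study the system
\begin{equation}\label{sys}
\D(x-x_0)=f(x,u)+w,\qquad y=h(x),
\end{equation}
where $x(t)\in\R^n$, the maps $f$ and $h$ are of class $C^1$, and $u$ is a known bounded input. The vector $x_0$ and the disturbance $w$ are unknown.

\begin{definition}
A \emph{motion} is a pair $(x_0,x)$, with $x$ bounded, that satisfies \eqref{sys} at every $t\ge0$ for some $w$ vanishing for all large $t$. Two motions $(x_0,x)$ and $(\tilde x_0,\tilde x)$ under the same input \emph{coincide} if $x_0=\tilde x_0$ and $x=\tilde x$ almost everywhere. In that case $w=\tilde w$ almost everywhere.
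\end{definition}

\begin{rem}
Since $w$ is free, $x$ is an arbitrary bounded function on an initial interval. Equation \eqref{sys} is equivalent to $x=x_0+(a+bI^\alpha)(f+w)$. It includes the ABR equation ($x_0=0$) and the classical solutions of the ABC equation. The latter require the right-hand side to vanish at $t=0$ \cite{DGGS}, as happens when the system starts at an equilibrium and $w(0)=0$. Our proofs compare given motions and do not use well-posedness.
\end{rem}

For a bounded matrix function $A(\cdot)$, write $\LL_Av=\D v-A(t)v$.

\begin{definition}
The function $A(\cdot)$ is \emph{admissible} if there are $M,T>0$ such that
\begin{equation}\label{adm}
\norm{v}\le M\bigl(\norm{\LL_Av}+\norm{v\mathbf 1_{[0,T]}}\bigr)\quad\text{whenever }\norm v<\infty,
\end{equation}
for both norms $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. A constant matrix is \emph{hyperbolic} if it has no eigenvalue on the curve $\{\mu((i\omega)^\alpha):\omega\in\R\}\cup\{1/a\}$.
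\end{definition}

This curve contains $0$ and lies in the closed right half-plane. Thus hyperbolic matrices are invertible, and Hurwitz matrices are hyperbolic.

\begin{lemma}\label{admlemma}
A bounded function $A(\cdot)$ is admissible in each of the following cases:
\begin{enumerate}
\item[(i)] $A(t)$ converges to a hyperbolic matrix;
\item[(ii)] $PA(t)+A(t)\T P\le-I$ for all $t$, with a constant symmetric $P>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A_0$ be the limit. The matrix $a^{-1}(1-\hat p(i\omega))I-A_0$ is invertible for all $\omega\in\R\cup\{\infty\}$. By Wiener's lemma, its inverse is a constant plus the Fourier transform of a function in $L^1(\R)$. Extending $v$ by zero to negative times, we obtain $\norm v\le M\norm{\LL_{A_0}v}$ in both norms. Choose $T$ with $|A(t)-A_0|\le1/(2M)$ for $t\ge T$. Then \eqref{adm} follows with a larger constant.

(ii) Let $|v|_P^2=v\T Pv$ and $\delta=1/(2\lambda_{\max}(P))$. Since $v\T P(I-aA(t))v\ge(1+a\delta)|v|_P^2$, we have
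\begin{equation}\label{resolvent}
|(I-aA(t))^{-1}|_P\le(1+a\delta)^{-1}.
\end{equation}
Now $v=(I-aA)^{-1}(p*v+a\LL_Av)$, and convolution with $p$ does not increase either norm. Hence $\norm{\,|v|_P}\le\delta^{-1}\norm{\,|\LL_Av|_P}$.
\end{proof}

\section{Some Weighted Inequalities}

The product inequalities of \cite{MD} give the sign of the commutator between the derivative and a monotone weight, on nonnegative functions. We need its size for rapidly increasing weights, on functions that oscillate. We say that $v$ has \emph{$N$ vanishing moments} if $\int_0^\infty t^iv(t)\,dt=0$, with absolute convergence, for $0\le i<N$. For such functions a Taylor polynomial can be subtracted from the kernel. This device comes from Carleman inequalities for the Laplacian \cite{Sawyer,JeK}.

Fix $L>0$ and write $\tau=t+L$, $\sigma=s+L$ and $z=\sigma/\tau$. Put
\[
H_N=p(t-s)\mathbf 1_{z<1}-\sum_{j<N}p_j(\tau)z^j=
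\begin{cases}
\ \ \sum_{j\ge N}p_j(\tau)z^j,&z<1,\\[2pt]
-\sum_{j<N}p_j(\tau)z^j,&z>1.
\end{cases}
\]
The subtracted term is a polynomial in $s$ of degree less than $N$. Therefore, if $v$ has $N$ vanishing moments and $\psi>0$ is a weight,
\begin{equation}\label{comm}
a\bigl(\D(\psi v)-\psi\D v\bigr)(t)=\int_0^\infty K(t,s)\psi(s)v(s)\,ds,
\end{equation}
where
\[
K(t,s)=\frac{\psi(t)}{\psi(s)}H_N-p(t-s)\mathbf 1_{z<1}.
\]

\begin{lemma}\label{suplemma}
Let $N\ge0$ be an integer and $N<\beta_0\le\beta\le N+1+\alpha$. If $N=0$, we also allow $\beta_0=0$. For $L,R\ge1$, let $\psi(t)=\tau^{\beta_0}\min(\tau,R)^{\beta-\beta_0}$. If $v$ has $N$ vanishing moments and $\psi v$ is bounded, then
\[
|\D(\psi v)(t)-\psi(t)\D v(t)|\lesssim L^{-\alpha}\norm{\psi v}_\infty ,
\]
with a constant independent of $t,L,R$ and $v$. If $\beta<N+1$, then $L^{-\alpha}$ can be replaced by $(t+L)^{-\alpha}$.
\end{lemma}

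\begin{proof}
The ratio $\chi=\psi(t)/\psi(s)$ lies between $z^{-\beta_0}$ and $z^{-\beta}$. We use the series for $H_N$ when $z\le1/2$ or $z>1$, and the formula
\begin{equation}\label{near}
K=(\chi-1)p(t-s)\mathbf 1_{z<1}-\chi\sum_{j<N}p_j(\tau)z^j
\end{equation}
when $1/2<z<1$. Lemma~\ref{taylor} gives
\[
|K|\lesssim\tau^{-1-\alpha}\times
\begin{cases}
z^{N-\beta},&z\le1/2,\\
(1-z)^{-\alpha},&1/2<z<1,\\
z^{N-1-\beta_0},&z>1.
\end{cases}
\]
If $N=0$, then $K=0$ for $z>1$. Since $ds=\tau\,dz$ and $z\ge L/\tau$,
\[
\int_0^\infty|K|\,ds\lesssim\tau^{-\alpha}\Bigl(1+\int_{L/\tau}^1z^{N-\beta}\,dz\Bigr).
\]
The last integral is bounded if $\beta<N+1$. In all cases it is at most $\alpha^{-1}(\tau/L)^\alpha$. The result follows from \eqref{comm}.
\end{proof}

The constant above depends on $N$. The next inequality removes this dependence by using cancellation in $K$.

\begin{lemma}[Carleman inequality]\label{carleman}
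There is a constant $M_0$, depending only on $\alpha,a,b$, with the following property. Let $N\ge2$, $c>0$ and $\psi(t)=(1+ct/N)^N$. If $v$ has $N$ vanishing moments and $\psi v\in L^2$, then
\begin{equation}\label{carl}
\norm{\D(\psi v)-\psi\D v}_2\le M_0\,c^\alpha\norm{\psi v}_2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $L=N/c$, so that $\psi(t)/\psi(s)=z^{-N}$. All constants in this proof are independent of $N$ and $c$.

If $|1-z|\le1/N$, then $z^{j-N}\le4$ for $0\le j<N$, and $|z^{-N}-1|\lesssim N|1-z|$. By \eqref{near} and Lemma~\ref{taylor},
\[
|K|\lesssim\tau^{-1-\alpha}\bigl(N|1-z|^{-\alpha}+N^{1+\alpha}\bigr)\lesssim\tau^{-1-\alpha}N|1-z|^{-\alpha}.
\]

For the remaining values of $z$, put $p_j=0$ for $j<0$. Then
\[
z^{-N}H_N-\frac{p_N}{1-z}=
\begin{cases}
\ \ \sum_{j\ge1}(p_{N+j}-p_N)z^j,&z<1,\\[2pt]
-\sum_{j\ge1}(p_{N-j}-p_N)z^{-j},&z>1.
\end{cases}
\]
We have $|p_{N\pm j}-p_N|\lesssim jN^{\alpha-1}\tau^{-1-\alpha}$. This follows from the second bound of Lemma~\ref{taylor} when $N\pm j\ge N/2$, and from the first bound otherwise. Both series are therefore bounded by a constant times $\tau^{-1-\alpha}N^{\alpha-1}z(1-z)^{-2}$.

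Combining the two regions, we obtain
\begin{equation}\label{split}
K(t,s)=\frac{\tau p_N(\tau)}{\tau-\sigma}\mathbf 1_{|\tau-\sigma|>\tau/N}+K'(t,s),\qquad |K'|\lesssim\tau^{-1-\alpha}k_N(z),
\end{equation}
where
\[
k_N(z)=
\begin{cases}
N|1-z|^{-\alpha},&|1-z|\le1/N,\\
|1-z|^{-1-\alpha}+N^{\alpha-1}z(1-z)^{-2},&|1-z|>1/N.
\end{cases}
\]
Integrating each of the three terms gives $\int_0^\infty k_N(z)z^{-1/2}\,dz\lesssim N^\alpha$.

Let $U(\sigma)=\psi(s)v(s)$ for $\sigma\ge L$, and $U=0$ elsewhere. The contribution of $K'$ to \eqref{comm} is bounded by a constant times $L^{-\alpha}\int_0^\infty k_N(z)|U(z\tau)|\,dz$. By Minkowski's inequality, the $L^2$ norm of this expression is at most
\[
L^{-\alpha}\norm U_2\int_0^\infty k_N(z)z^{-1/2}\,dz\lesssim(N/L)^\alpha\norm U_2 .
\]
Since $\tau p_N(\tau)\lesssim(N/L)^\alpha$, the first term in \eqref{split} contributes at most a constant times
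\[
(N/L)^\alpha\sup_{\varepsilon>0}\Bigl|\int_{|\tau-\sigma|>\varepsilon}\frac{U(\sigma)}{\tau-\sigma}\,d\sigma\Bigr|.
\]
The supremum is the maximal Hilbert transform, which is bounded on $L^2(\R)$ \cite[Chapter~II]{Stein}. As $N/L=c$, this proves \eqref{carl}.
\end{proof}

We next record two consequences of Lemma~\ref{suplemma}. For noninteger $\beta>0$, let $X_\beta$ be the space of bounded functions that are $O(t^{-\beta})$ and have $\lfloor\beta\rfloor$ vanishing moments. Taking $\beta_0=\beta$ in that lemma gives
\begin{equation}\label{DX}
v\in X_\beta\quad\Longrightarrow\quad \D v=O(t^{-\beta}).
\end{equation}

\begin{lemma}\label{boot}
Let $A(\cdot)$ be admissible and let $N,\beta_0,\beta$ be as in Lemma~\ref{suplemma}. Suppose that $v$ is bounded, has $N$ vanishing moments, and is $O(t^{-\beta_0})$. If $\LL_Av=O(t^{-\beta})$, then $v=O(t^{-\beta})$.
\end{lemma}

\begin{proof}
For the weight in Lemma~\ref{suplemma}, $\psi v$ is bounded. By \eqref{adm},
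\[
\norm{\psi v}_\infty\lesssim\norm{\psi\LL_Av}_\infty+\norm{\psi v\mathbf 1_{[0,T]}}_\infty+L^{-\alpha}\norm{\psi v}_\infty .
\]
Fix $L$ so large that the last term is absorbed. The other two terms are bounded independently of $R$, because $\psi\le(t+L)^\beta$. Now let $R\to\infty$.
\end{proof}

We also need bounded substitutes for the powers of $t$. Fix $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$ and $\int t^i\eta=0$ for $1\le i\le n$. For $\beta\ge0$, define
\[
\phi_\beta=I^{j+1-\beta}\eta^{(j)},
\]
where $j$ is any nonnegative integer larger than $\beta-1$. Its Laplace transform is $s^{\beta-1}\hat\eta(s)$, so it does not depend on $j$.

\begin{lemma}\label{model}
The functions $\phi_\beta$ are smooth and bounded, and have the following properties.
\begin{enumerate}
\item[(i)] $\phi_\beta(t)=t^{-\beta}/\Gamma(1-\beta)+O(t^{-\beta-n-1})$. Moreover, $\phi_0=1$ on $[1,\infty)$, and $\phi_k=\eta^{(k-1)}$ for integers $k\ge1$.
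\item[(ii)] $\phi_\gamma\in X_\beta$ whenever $\gamma\ge\beta>0$ and $\beta\notin\mathbb Z$. For integers $k\ge1$, $\int t^{k-1}\phi_k\ne0$.
\item[(iii)] $\D(b\phi_\beta+a\phi_{\beta+\alpha})=\phi_{\beta+\alpha}$, and for every $J\ge0$,
\[
\D\phi_\beta=\sum_{l=1}^J\mu_l\phi_{\beta+l\alpha}+O(t^{-\beta-(J+1)\alpha}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>1$, integration by parts gives $\phi_\beta(t)=\Gamma(1-\beta)^{-1}\int(t-s)^{-\beta}\eta(s)\,ds$. Taylor expansion in $s$ proves (i). Part (ii) follows by integration by parts from $\phi_\beta'=\phi_{\beta+1}$ and (i). Since $I^\alpha\phi_{\beta+\alpha}=\phi_\beta$, the identity in (iii) holds. Iterating it $J'$ times gives the stated sum up to $l=J'$, with remainder $(-a/b)^{J'}\D\phi_{\beta+J'\alpha}$. Take $J'=J+2$ and use (i), (ii) and \eqref{DX}.
\end{proof}

\section{Exact Decay Rates for ABC Fractional-Order Systems}

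The difference of two motions, and the error of an observer, satisfy an equation of the form
\begin{equation}\label{err}
\D(e-e_0)=A(t)e+g(t),\qquad g\text{ bounded and zero for large }t.
\end{equation}
We call $(e_0,e)$ \emph{trivial} if $e_0=0$ and $e=0$ almost everywhere on $[0,\infty)$. This section describes all other bounded solutions. No continuity of $A(\cdot)$ is needed.

\begin{thm}\label{rates}
Let $A(\cdot)$ be admissible and let $(e_0,e)$ be a nontrivial bounded solution of \eqref{err}. There are an integer $k\ge0$ and a vector $c_0\ne0$ such that
\begin{equation}\label{lead}
e-e_0-c_0\phi_k\in X_{k+\alpha}.
\end{equation}
We have $k=0$ exactly when $e_0\ne0$, and then $c_0=-e_0$. The function $\xi=(1+t)^{k+\alpha}e$ is bounded and satisfies
\begin{equation}\label{profile}
\LL_A\xi\longrightarrow m=-\frac{c_0}{b\,\Gamma(1-k-\alpha)}\ne0 .
\end{equation}
In particular, there is $\ell>0$ such that, for large $t$,
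\begin{equation}\label{twosided}
t^{-k-\alpha}\lesssim\sup_{t-\ell\le s\le t}|e(s)|\lesssim t^{-k-\alpha}.
\end{equation}
\end{thm}

\begin{proof}
We have $\LL_Ae=g+e_0\D1=O(t^{-\alpha})$. Lemma~\ref{boot} with $N=\beta_0=0$ gives $e\in X_\alpha$. If $e_0\ne0$, this is \eqref{lead} with $k=0$ and $c_0=-e_0$.

Let $e_0=0$, so that $\LL_Ae=g$. Suppose that $e\in X_{k-1+\alpha}$ for some $k\ge1$. Lemma~\ref{boot} with $N=k-1$ gives $e=O(t^{-k-\alpha})$, so the moment $\int t^{k-1}e$ converges. If this moment is nonzero, it is cancelled by $c_0\phi_k$ for some $c_0\ne0$, and \eqref{lead} holds. If it is zero, then $e\in X_{k+\alpha}$, and we repeat the argument with $k+1$.

Suppose that the process never stops. Then $e$ decays faster than every power and all its moments vanish. Choose $c>0$ with $MM_0c^\alpha\le1/2$, and let $\psi_N=(1+ct/N)^N\le\exp(ct)$. By \eqref{adm} and \eqref{carl},
\[
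\norm{\psi_Ne}_2\le2M\bigl(\norm{\psi_Ng}_2+\norm{\psi_Ne\mathbf 1_{[0,T]}}_2\bigr).
\]
The right-hand side is bounded in $N$, so $\exp(ct)e\in L^2$ by Fatou's lemma. The same then holds for $\D e=Ae+g$. Thus $\hat e$ and $\widehat{\D e}$ are holomorphic near $s=0$. If some component of $\hat e$ were not identically zero, then $\mu(s^\alpha)$ would extend meromorphically to $s=0$, by \eqref{symbol}. This is impossible, because $\mu(s^\alpha)\sim s^\alpha/b$ as $s\downarrow0$. Hence the solution is trivial, a contradiction. This proves \eqref{lead}.

Let $r=e-e_0-c_0\phi_k$. Then $r=e$ on $[1,\infty)$, so $\xi$ is bounded. For large $t$, Lemma~\ref{model} gives
\[
\LL_Ar=-c_0\D\phi_k=t^{-k-\alpha}(m+o(1)).
\]
Apply the last assertion of Lemma~\ref{suplemma} with $N=k$, $L=1$ and $\beta_0=\beta=k+\alpha$. It shows that $\LL_A((1+t)^{k+\alpha}r)\to m$. Since $\xi-(1+t)^{k+\alpha}r$ has compact support, \eqref{profile} follows. Finally, by \eqref{defD},
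\[
|m|+o(1)\le\Bigl(\frac2a+\norm A_\infty\Bigr)\sup_{[t-\ell,t]}|\xi|+\frac{\norm\xi_\infty}{a}\int_\ell^\infty p .
\]
Choosing $\ell$ large gives \eqref{twosided}.
\end{proof}

\begin{definition}\label{contracting}
A \emph{contracting observer} for \eqref{sys} is a system $\D(z-z_0)=G(z,y,u)$ with $G\in C^1$, $G(x,h(x),u)=f(x,u)$, and
\[
PG_z+G_z\T P\le-I
\]
everywhere, for a constant symmetric $P>0$.
\end{definition}

This is the differential form of the quadratic Lyapunov estimates used for the observers of \cite{MD}. It covers the Luenberger observer. It also covers the high-gain observer \cite{GHO,MD} for triangular systems whose $C^1$ nonlinearity is globally Lipschitz in $x$, uniformly in $u$.

\begin{cor}\label{obsrate}
Let $(x_0,x)$ be a motion. Let $z$ be bounded and satisfy the equation of a contracting observer for all large $t$, with arbitrary behavior before. Then either $z_0=x_0$ and $z=x$ almost everywhere, or $e=x-z$ satisfies \eqref{twosided} for an integer $k\ge0$. In the second case, the largest exponent $d$ for which a Mittag-Leffler bound $|e(t)|\lesssim[E_\alpha(-ct^\alpha)]^d$, $c>0$, holds is $d=1+k/\alpha$.
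\end{cor}

\begin{proof}
The error solves \eqref{err} with $A(t)=\int_0^1G_z(z+\theta e,y,u)\,d\theta$, which is admissible by Lemma~\ref{admlemma}. Apply Theorem~\ref{rates}, and note that $E_\alpha(-ct^\alpha)$ is comparable to $(1+t)^{-\alpha}$.
\end{proof}

When $A(t)$ converges, the leading term of $e$ may be invisible in the output, so further terms are needed. Fix $\nu\le n$ and assume
\begin{equation}\label{nonres}
j\alpha\notin\mathbb Z\qquad(j=1,\dots,\nu).
\end{equation}
Let $\Lambda=\{i+j\alpha:\ i,j\in\mathbb Z,\ i\ge0,\ j\ge1\}$. This set is closed under addition. By \eqref{nonres}, an element of $\Lambda$ not exceeding $\nu\alpha$ is not an integer and has only one such representation.

\begin{definition}
Let $0\le J\le\nu$. A function $v$ has an \emph{expansion of order $J$} if, for some $\varepsilon>0$,
\[
v(t)=v_0+\sum_{\gamma\in\Lambda,\ \gamma\le J\alpha}v_{(\gamma)}t^{-\gamma}+O(t^{-J\alpha-\varepsilon}).
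\]
Its \emph{principal coefficients} are $v_0$ and $v_j=v_{(j\alpha)}$, $1\le j\le J$.
\end{definition}

By Taylor's formula, products and smooth functions of such functions again have expansions of order $J$. Their principal coefficients are obtained by formal substitution of the sums $\sum_jv_jt^{-j\alpha}$, because a term with $i\ge1$ cannot contribute to an exponent $j\alpha\le\nu\alpha$. For $0\le l<j\le\nu$, put
\begin{equation}\label{rho}
\rho^{(k)}_{jl}=\frac{\Gamma(1-k-j\alpha)}{\Gamma(1-k-(j-l)\alpha)}
=\frac{\sin(\pi(j-l)\alpha)}{\sin(\pi j\alpha)}\,\frac{\Gamma(k+(j-l)\alpha)}{\Gamma(k+j\alpha)}.
\end{equation}
Thus $\rho^{(k)}_{j0}=1$, and $\rho^{(k)}_{jl}\to0$ as $k\to\infty$ when $l\ge1$.

\begin{lemma}\label{expansion}
Assume \eqref{nonres} and let $1\le J\le\nu$. Suppose that the bounded function $A(\cdot)$ has an expansion of order $J-1$ with principal coefficients $A_l$, and that $A_0$ is hyperbolic. Let $e,k,c_0$ be as in Theorem~\ref{rates}. Then $t^ke$ has an expansion of order $J$ with zero constant term. Its other principal coefficients are $c_j/\Gamma(1-k-j\alpha)$, where $c_1,\dots,c_J$ are determined successively by
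\begin{equation}\label{recursion}
\sum_{l=0}^{j-1}\rho^{(k)}_{jl}A_lc_{j-l}=\sum_{l=1}^j\mu_lc_{j-l}.
\end{equation}
\end{lemma}

\begin{proof}
Enumerate $\Lambda\cup\{0,1,2,\dots\}$ as $0=\gamma_0<\gamma_1=\alpha<\gamma_2<\cdots$. Fix $\varepsilon>0$ that is valid in the expansion of $A(\cdot)$ and is smaller than every gap $\gamma_{i+1}-\gamma_i$ with $\gamma_i\le J\alpha$. We construct vectors $c_{(\gamma_i)}$, starting from $c_{(0)}=c_0$, such that
\begin{equation}\label{ri}
r_i:=e-e_0-\sum_{\gamma\le\gamma_i}c_{(\gamma)}\phi_{k+\gamma}\in X_{k+\gamma_i+\varepsilon}\qquad(\gamma_i\le J\alpha).
\end{equation}
For $i=0$ this follows from \eqref{lead}.

Suppose that \eqref{ri} holds. Since $e_0+c_0\phi_k=0$ on $[1,\infty)$, for large $t$ we have
\begin{equation}\label{residual}
\LL_Ar_i=A(t)\sum_{0<\gamma\le\gamma_i}c_{(\gamma)}\phi_{k+\gamma}-\sum_{\gamma\le\gamma_i}c_{(\gamma)}\D\phi_{k+\gamma}.
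\end{equation}
By Lemma~\ref{model}, $t^k$ times the right-hand side has an expansion of order $J$, with the same $\varepsilon$ and zero constant term. Call its coefficients $F_{(\gamma)}$. By \eqref{ri} and \eqref{DX}, the left-hand side is $O(t^{-k-\gamma_i-\varepsilon})$. Hence $F_{(\gamma)}=0$ for $\gamma\le\gamma_i$. Now let $\gamma=\gamma_{i+1}\le J\alpha$.

If $\gamma$ is not an integer, set $c_{(\gamma)}=-\Gamma(1-k-\gamma)A_0^{-1}F_{(\gamma)}$. Then $r_{i+1}\in X_{k+\gamma_i+\varepsilon}$ and $\LL_Ar_{i+1}=O(t^{-k-\gamma-\varepsilon})$. There is no integer in $(\gamma_i,\gamma+\varepsilon]$, so Lemma~\ref{boot} gives $r_{i+1}\in X_{k+\gamma+\varepsilon}$.

If $\gamma$ is an integer, then $\gamma\notin\Lambda$, so already $\LL_Ar_i=O(t^{-k-\gamma-\varepsilon})$. The function $r_i$ has $N=k+\gamma-1$ vanishing moments, and Lemma~\ref{boot} gives $r_i=O(t^{-N-1-\varepsilon})$. Its moment of order $N$ therefore converges. Choose $c_{(\gamma)}$ so that $c_{(\gamma)}\phi_{N+1}$ cancels this moment. Again $r_{i+1}\in X_{k+\gamma+\varepsilon}$.

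When $\gamma_i=J\alpha$, formula \eqref{ri} gives the expansion of $t^ke$, with $c_j=c_{(j\alpha)}$. At this stage all the coefficients $F_{(\gamma)}$ vanish. By \eqref{residual}, the equation $\Gamma(1-k-j\alpha)F_{(j\alpha)}=0$ is \eqref{recursion}.
\end{proof}

\section{Observability of the Complete Past}

\subsection{Motions that Return to an Equilibrium}

Consider the system with constant input
\begin{equation}\label{auto}
\D(x-x_0)=f(x)+w,\qquad y=h(x),\qquad f(0)=0,
\end{equation}
and put $A=f'(0)$, $C=h'(0)$. If $(A,C)$ is observable, its \emph{observability index} is the least $\nu$ such that $\bigcap_{j=0}^{\nu-1}\ker CA^j=\{0\}$. For a scalar output, $\nu=n$.

\begin{thm}\label{main}
Let $f$ and $h$ be of class $C^\infty$. Assume that $A$ is hyperbolic, that $(A,C)$ is observable with index $\nu$, and that none of $\alpha,2\alpha,\dots,\nu\alpha$ is an integer. Then there is a set $Z\subset\R^n\times\R^n$ with the following properties.
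\begin{enumerate}
\item[(i)] $Z$ is a locally finite union of proper real algebraic sets, hence closed and of measure zero. It is disjoint from a neighborhood of $(0,0)$.
\item[(ii)] Let $(x_0,x)$ and $(\tilde x_0,\tilde x)$ be motions of \eqref{auto} that tend to $0$, with $(x_0,\tilde x_0)\notin Z$. Then either they coincide, or $t^\kappa(y(t)-\tilde y(t))$ has a finite nonzero limit for some $\kappa>0$.
\end{enumerate}
In particular, if two such motions satisfy $y(t_i)=\tilde y(t_i)$ along any sequence $t_i\to\infty$, then $x_0=\tilde x_0$, and $x=\tilde x$ and $w=\tilde w$ almost everywhere on $[0,\infty)$.
\end{thm}

\begin{proof}
\emph{Step 1: a single motion.} We claim that every motion tending to $0$ has an expansion of order $\nu$, and that its principal coefficients are polynomials in $x_0$ which vanish at $x_0=0$ and do not depend on $w$.

The pair $(x_0,x)$ solves \eqref{err} with the matrix $\int_0^1f'(\theta x(t))\,d\theta$. This matrix tends to $A$, so it is admissible. If the pair is trivial, the equation gives $x(t)=0$ for every large $t$, because $a^{-1}I-A$ is invertible. Otherwise Theorem~\ref{rates} gives $x=O(t^{-\alpha})$, which is the claim at order $0$.

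Assume the claim at order $J-1$. Then the matrix has an expansion of order $J-1$, with principal coefficients polynomial in $x_0$, and Lemma~\ref{expansion} gives an expansion of $x$ of order $J$. If $x_0\ne0$, then $k=0$ and $c_0=-x_0$. The recursion \eqref{recursion} then expresses the principal coefficients as polynomials in $x_0$ without constant term. If $x_0=0$, then $k\ge1$ and the principal coefficients of $x$ are zero, in agreement with those polynomials. This proves the claim.

\emph{Step 2: two motions.} Suppose that two motions tend to $0$ and do not coincide. Their difference $e=x-\tilde x$ is a nontrivial solution of \eqref{err}, and $y-\tilde y=C(t)e$, where
\[
A(t)=\int_0^1f'(\tilde x+\theta e)\,d\theta,\qquad C(t)=\int_0^1h'(\tilde x+\theta e)\,d\theta .
\]
By Step 1, these matrices have expansions of order $\nu$, with $A_0=A$ and $C_0=C$. For $l\ge1$, the principal coefficients $A_l,C_l$ are polynomials in $(x_0,\tilde x_0)$ that vanish at the origin.

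Let $k$ and $c_0\ne0$ be given by Theorem~\ref{rates}. By Lemma~\ref{expansion}, $t^k(y-\tilde y)$ has an expansion of order $\nu$ with zero constant term. Its other principal coefficients are $Y_j/\Gamma(1-k-j\alpha)$, where
\begin{equation}\label{Yj}
Y_j=\sum_{l=0}^{j-1}\rho^{(k)}_{jl}C_lc_{j-l},\qquad j=1,\dots,\nu .
\end{equation}
Equations \eqref{recursion} and \eqref{Yj} define, for every $k\ge0$, a matrix $\mathcal O_k(x_0,\tilde x_0)$ with polynomial entries such that
\[
(Y_1,\dots,Y_\nu)=\mathcal O_k(x_0,\tilde x_0)\,c_0 .
\]
Let $\mathcal O$ be the matrix obtained by setting $A_l=0$ and $C_l=0$ for $l\ge1$. It does not depend on $k$, and $\mathcal O_k(0,0)=\mathcal O$. By \eqref{rho}, $\mathcal O_k\to\mathcal O$ uniformly on bounded sets as $k\to\infty$.

\emph{Step 3: $\mathcal O$ is injective.} Put $c(\zeta)=\sum_{j=0}^\nu c_j\zeta^j$ and compute modulo $\zeta^{\nu+1}$. For $\mathcal O$, the recursion reads $A(c(\zeta)-c_0)=\mu(\zeta)c(\zeta)$. Therefore
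\[
\sum_{j=1}^\nu Y_j\zeta^j=C(c(\zeta)-c_0)=\sum_{j=1}^\nu\mu(\zeta)^jCA^{-j}c_0 .
\]
Since $\mu(\zeta)=\zeta/b+\cdots$, the equality $\mathcal Oc_0=0$ implies $CA^{-j}c_0=0$ for $j=1,\dots,\nu$. Then $A^{-\nu}c_0$ is annihilated by $C,CA,\dots,CA^{\nu-1}$, so $c_0=0$.

\emph{Step 4: conclusion.} Let $Z_k$ be the zero set of $\det(\mathcal O_k\T\mathcal O_k)$, and let $Z=\bigcup_{k\ge0}Z_k$. Each $Z_k$ is algebraic and omits the origin. A bounded set meets only finitely many $Z_k$, because $\mathcal O_k\to\mathcal O$. This proves (i). If $(x_0,\tilde x_0)\notin Z$, some $Y_j$ is nonzero. The first nonzero term in the expansion of $t^k(y-\tilde y)$ then gives (ii).
\end{proof}

Under a Lyapunov condition, convergence to the equilibrium is automatic.

\begin{cor}\label{global}
In addition to the hypotheses of Theorem~\ref{main}, suppose that $x\T Pf(x)<0$ for all $x\ne0$, with a symmetric $P>0$. Then there is $\delta>0$ such that any two motions with $|x_0|,|\tilde x_0|<\delta$ whose outputs agree on an unbounded set of times coincide.
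\end{cor}

\begin{proof}
Every motion satisfies $x-af(x)=p*x+o(1)$. Let $\ell=\limsup|x|_P$, and choose times tending to infinity along which $x\to\bar x$ with $|\bar x|_P=\ell$. Multiplying by $\bar x\T P$ and passing to the limit gives $\ell^2-a\bar x\T Pf(\bar x)\le\ell^2$. Hence $\bar x=0$, so every motion tends to $0$, and Theorem~\ref{main} applies.
\end{proof}

\begin{rem}
For the single-output triangular systems of \cite[Section~6.2]{MD}, the linearization at any equilibrium is observable with $\nu=n$. For $n=2$ the only excluded order is $1/2$. For $n=3$ the excluded orders are $1/3$, $1/2$ and $2/3$.
\end{rem}

\begin{rem}
Theorem~\ref{main} also holds for the Caputo system $x=x_0+I^\alpha(f(x)+w)$, with $w$ bounded and of finite duration. Hyperbolicity then means that $A$ has no eigenvalue in $\{(i\omega)^\alpha:\omega\in\R\}$. To see this, take $b=1$ and $0<a<1/|A|$, and let $\Phi$ be the local inverse of $x\mapsto x+af(x)$ at $0$. The function $v=x+a(f(x)+w)$ satisfies $\D(v-x_0)=f(x)+w$. If $x\to0$, then $x=\Phi(v)$ for large $t$. So $(x_0,v)$ is a motion for any smooth extensions of the germs $f\circ\Phi$ and $h\circ\Phi$, and it determines $x$ and $w$. The new linearization is $\bigl(A(I+aA)^{-1},C(I+aA)^{-1}\bigr)$, and its first matrix is $\mu(A)$, which is hyperbolic. The observability index is unchanged, since for every $r$ the polynomials $\zeta^j(1+a\zeta)^{r-1-j}$, $0\le j<r$, span those of degree less than $r$.
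\end{rem}

\subsection{The Excluded Orders}

The condition on $\alpha$ in Theorem~\ref{main} cannot be weakened for any pair $(A,C)$, even for smooth classical solutions starting at rest.

\begin{thm}\label{sharp}
Let $A$ be invertible and let $(A,C)$ be observable with index $\nu$. Suppose that $q\alpha\in\mathbb Z$ for some $1\le q\le\nu$. Then $\D x=Ax+w$ has a smooth solution with $x(0)=0$ and $x\to0$, such that $0\ne w\in C_c^\infty(0,1)$ and $Cx=0$ on $[1,\infty)$.
\end{thm}

\begin{proof}
Since $2\le q\le\nu$, there is $v\ne0$ with $CA^jv=0$ for $0\le j\le q-2$. Define
\[
v_j=(I-aA)^j(bA)^{q-1-j}v,\qquad
x=\sum_{j=0}^{q-1}\bigl(b\phi_{1+j\alpha}+a\phi_{1+(j+1)\alpha}\bigr)v_j .
\]
We have $(I-aA)v_j=bAv_{j+1}$ for $j\le q-2$, and $Cv_j=(-a)^jb^{q-1-j}CA^{q-1}v$. With Lemma~\ref{model}(iii), the sums for $\D x-Ax$ and $Cx$ telescope:
\begin{align*}
w=\D x-Ax&=\phi_{1+q\alpha}(I-aA)^qv-\phi_1(bA)^qv,\\
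Cx&=\bigl(b^q\phi_1-(-a)^q\phi_{1+q\alpha}\bigr)CA^{q-1}v .
\end{align*}
Both $\phi_1=\eta$ and $\phi_{1+q\alpha}=\eta^{(q\alpha)}$ are supported in $(0,1)$. Finally, $\int w=-(bA)^qv\ne0$.
\end{proof}

\subsection{Motions that Do Not Settle}

We return to \eqref{sys} with a known bounded input. Along a persistently moving trajectory, the leading term of the error can already be seen in the output. No condition on the order or on the initial vectors is then needed.

\begin{definition}\label{exciting}
A motion is \emph{exciting} if there is no bounded function $\xi$ for which
\begin{equation}\label{blind}
\D\xi-f_x(x(t),u(t))\xi\to m\ne0\qquad\text{and}\qquad h'(x(t))\xi\to0 .
\end{equation}
\end{definition}

In words, the output of the linearization must detect every constant bias. This is a qualitative relative of the excitation condition for adaptive observers \cite{Zhang}. If $G$ is a contracting observer, then $f_x=G_z+G_yh'$, so $f_x$ may be replaced in \eqref{blind} by $G_z(x(t),y(t),u(t))$.

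\begin{thm}\label{persistent}
Let $0<\alpha<1$ be arbitrary, and suppose that \eqref{sys} has a contracting observer. Let $(x_0,x)$ be an exciting motion. Then every motion under the same input whose output equals $y$ for all large $t$ coincides with $(x_0,x)$.
\end{thm}

\begin{proof}
Suppose that $(\tilde x_0,\tilde x)$ is such a motion and does not coincide with $(x_0,x)$. The difference $e=x-\tilde x$ is a nontrivial solution of \eqref{err} with the admissible matrix $A(t)=\int_0^1G_z(\tilde x+\theta e,y,u)\,d\theta$. By Theorem~\ref{rates}, $\xi=(1+t)^{k+\alpha}e$ is bounded and $\LL_A\xi\to m\ne0$. Equality of the outputs gives $\bigl(\int_0^1h'(\tilde x+\theta e)\,d\theta\bigr)\xi=0$ for large $t$. Since $e\to0$ and all arguments are bounded, the two averaged matrices differ from $G_z(x,y,u)$ and $h'(x)$ by $o(1)$. Thus \eqref{blind} holds, a contradiction.
\end{proof}

The next result shows that one generic sensor provides the excitation. The dimension count at the end of its proof is the usual one in generic observability and embedding theory \cite{Aeyels,SYC}.

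\begin{thm}\label{generic}
Suppose that \eqref{sys} has a contracting observer. Let $(x_0,x)$ be a motion such that $x$ and $u$ are uniformly continuous for large $t$, and $x(t+s)-x(t)\not\to0$ for some $s>0$. Then this motion is exciting for the output $(h,g)$, for almost every scalar polynomial $g$ of degree at most $n$. If the plant itself satisfies $Pf_x+f_x\T P\le-I$, the output $g$ alone suffices.
\end{thm}

\begin{proof}
Choose $t_i\to\infty$ such that $(x,u)(t_i+\cdot)$ converges locally uniformly on $\R$ to $(\bar x,\bar u)$, with $\bar x$ nonconstant. Put $A(t)=G_z(x,y,u)$ and $\bar A(t)=G_z(\bar x,h(\bar x),\bar u)$. By \eqref{resolvent} and the contraction principle, the equation
\begin{equation}\label{limit}
(I-a\bar A(t))\bar\xi(t)=\int_0^\infty p(s)\bar\xi(t-s)\,ds+am,\qquad t\in\R,
\end{equation}
has a unique bounded continuous solution. It is linear in $m$, say $\bar\xi=\Xi(t)m$.

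Suppose that \eqref{blind} holds for the output $(h,g)$. Then
\[
\xi=(I-aA)^{-1}(p*\xi+am)+o(1).
\]
The function $p*\xi$ is bounded and uniformly continuous. Hence a subsequence of $\xi(t_i+\cdot)$ converges locally uniformly to a continuous function, which solves \eqref{limit} by dominated convergence. Therefore
\begin{equation}\label{bad}
g'(\bar x(t))\,\Xi(t)m=0\qquad\text{for all }t\in\R .
\end{equation}

Fix $m\ne0$. We claim that $\bar\xi=\Xi m$ vanishes on no interval. If it vanished on $(t',t'')$, then \eqref{limit} would give $\int_{-\infty}^{t'}p(t-s)\bar\xi(s)\,ds=-am$ there. By \eqref{spectral}, the integral is analytic in $t>t'$. It tends to $0$ as $t\to\infty$, which contradicts $m\ne0$.

It follows that the image of $\{t:\bar\xi(t)\ne0\}$ under $\bar x$ is dense in the range of $\bar x$, and so is infinite. Choose $s_1,\dots,s_n$ with distinct $\bar x(s_i)$ and nonzero $\bar\xi(s_i)$. Choose a vector $c$ such that the numbers $c\T\bar x(s_i)$ are distinct and the numbers $c\T\bar\xi(s_i)$ are nonzero. Testing \eqref{bad} on the polynomials $(c\T x)^j$, $1\le j\le n$, at these times gives the matrix
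\[
\Bigl[\,j\,(c\T\bar x(s_i))^{j-1}\,c\T\bar\xi(s_i)\Bigr]_{i,j=1}^n ,
\]
which is invertible by Vandermonde's formula. Thus, for each $m\ne0$, condition \eqref{bad} defines a subspace of codimension at least $n$ in the space $\mathcal P$ of polynomials of degree at most $n$.

The pairs $(g,m)$ with $|m|=1$ that satisfy \eqref{bad} therefore form a real algebraic set of dimension at most $(\dim\mathcal P-n)+(n-1)$. Its projection to $\mathcal P$ has measure zero. For the last assertion, take $h=0$ and $G=f$.
\end{proof}

Excitation can also be checked for a given sensor. Chaotic systems are proposed in \cite{MD} as a field of application, and we treat the Lorenz system
\begin{equation}\label{lorenz}
f(x,u)=\begin{bmatrix}\theta_1(x_2-x_1)\\ \theta_2x_1-x_2-x_1x_3\\ x_1x_2-\theta_3x_3\end{bmatrix}+u,\qquad y=x_1,
\end{equation}
where $\theta_1,\theta_2,\theta_3>0$ and $u$ is any known bounded input, possibly zero.

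\begin{cor}
Let a motion of \eqref{sys}, \eqref{lorenz} have an output that is continuous for large $t$ and satisfies $\liminf|y|=0<\limsup|y|$. Then, for every $\alpha\in(0,1)$, it is determined among all motions under the same input by $y$ on any half-line.
\end{cor}

\begin{proof}
Use the Pecora--Carroll response system \cite{PC},
\[
G(z,y,u)=\bigl(\theta_1(z_2-z_1),\ \theta_2y-z_2-yz_3,\ yz_2-\theta_3z_3\bigr)\T+u .
\]
With the standard weight $P=\operatorname{diag}(1/\theta_1,1,1)$, we have $v\T PG_zv=-v_1^2+v_1v_2-v_2^2-\theta_3v_3^2$. After scaling $P$, this is a contracting observer. By Theorem~\ref{persistent}, it remains to exclude \eqref{blind}, written with $G_z$.

Suppose that \eqref{blind} holds. Then $\xi_1\to0$, and the first equation shows that $\xi_2$ has a limit $c$. The second equation shows that $y\xi_3$ has a limit, which is $0$ because $\liminf|y|=0$. The third equation reads
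\begin{equation}\label{third}
(1+a\theta_3)\xi_3=p*\xi_3+a(m_3+cy)+o(1).
\end{equation}
Changing the sign of $\xi$ if necessary, assume that $m_3\ge0$. Let $\ell=\liminf\xi_3$. If $\ell<0$, then $y\to0$ along times at which $\xi_3\to\ell$. Equation \eqref{third} then gives $(1+a\theta_3)\ell\ge\ell+am_3$, which is impossible. Hence $\ell\ge0$.

For every small $\delta>0$, continuity provides arbitrarily large times with $|y|=\delta$. Along these times $\xi_3\to0$, so \eqref{third} gives $m_3\le|c|\delta$. Thus $m_3=0$. The preceding paragraph now applies to both $\xi$ and $-\xi$, and shows that $\xi_3\to0$. By \eqref{third}, $cy\to0$, so $c=0$. Therefore $\xi\to0$ and $m=0$, a contradiction.
\end{proof}

\subsection{Short Observation Windows}

For analytic systems, measurements need not be taken at large times. The following lemma adapts the standard analyticity argument for Abel--Volterra equations \cite{Lubich}.

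\begin{lemma}\label{analytic}
Let the input be constant and let $f$ be real analytic. Suppose that, on $(T,\infty)$, a motion is continuous, $w=0$, and $\det(I-af'(x(t)))\ne0$. Then $x$ is real analytic on $(T,\infty)$.
\end{lemma}

\begin{proof}
Extend $x$ by $x_0$ to negative times. For $t>T$, the function $v=x-af(x)$ equals $\int_0^\infty p(s)x(t-s)\,ds$. Fix $t_*>T$. Near $t_*$ we have $x=\Phi(v)$, where $\Phi$ is holomorphic on a neighborhood of a closed complex ball $\mathbb B$ centered at $v(t_*)$. For small $\delta>0$, put $t_1=t_*-\delta/2$. On $[0,\delta]$, the function $V(\zeta)=v(t_1+\zeta)$ takes values in $\mathbb B$ and solves
\begin{equation}\label{fixed}
V(\zeta)=\int_0^\infty p(s+\zeta)x(t_1-s)\,ds+\zeta\int_0^1p((1-\theta)\zeta)\Phi(V(\theta\zeta))\,d\theta .
\end{equation}
By \eqref{spectral}, $p$ is holomorphic for $\operatorname{Re}\zeta>0$ and satisfies $|p(\zeta)|\le p(\operatorname{Re}\zeta)$. Consider the sector $S=\{|\zeta|\le\delta,\ |\arg\zeta|\le\pi/3\}$. By dominated convergence, the first term in \eqref{fixed} tends to $v(t_*)$ uniformly on $S$ as $\delta\to0$. The kernel of the second term has total mass at most $2\int_0^\delta p$.

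For small $\delta$, the right-hand side of \eqref{fixed} is therefore a contraction on the continuous maps $S\to\mathbb B$ that are holomorphic inside $S$. It is also a contraction on the continuous maps $[0,\delta]\to\mathbb B$. The two fixed points agree on $[0,\delta]$, so $v$ and $x$ are analytic at $t_*$.
\end{proof}

\begin{cor}
Let $f$ and $h$ be real analytic, and let two motions satisfy the hypotheses of Lemma~\ref{analytic} with the same $T$. Then, in Theorems~\ref{main} and~\ref{persistent}, equality of the outputs on any open subinterval of $(T,\infty)$ is enough for the motions to coincide. In Theorem~\ref{main}, equality on any infinite subset of $[T',\infty)$, with $T'>T$, is enough.
\end{cor}

\begin{proof}
The function $y-\tilde y$ is analytic on $(T,\infty)$, so it vanishes identically there if its zeros accumulate in that interval. An infinite subset of $[T',\infty)$ either has such an accumulation point or is unbounded.
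\end{proof}

\section{Conclusion}

We have given conditions under which partial measurements, taken after a disturbance has ended, determine the whole past of a nonlinear system with Mittag-Leffler kernel. For motions that start near a hyperbolic equilibrium and return to it, observability of the linearization suffices at all but finitely many orders, and the list of excluded orders is sharp. For systems with a contracting observer, exciting motions are determined at every order. Both results rest on the fact that a nonzero error cannot decay faster than every power. The same fact restricts the exact Mittag-Leffler exponent of a contracting observer to the values $1+k/\alpha$.

Three questions remain open. We have not determined whether uniqueness fails at the points of the exceptional set $Z$. Our arguments do not cover a past of infinite duration. Finally, we have not estimated how much of the past can be recovered from noisy data.

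\end{document}
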